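# The price of monotonic tracking: sharp bounds on peak and gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ntogramatzidis, Trégouët, Schmid and Ferrante characterised the right invertible systems whose step response can be made monotonic from every initial state by linear state feedback. For these systems the convergence rate $R$ can be arbitrary. We study, in continuous time, what a high rate costs. If the feedthrough matrix has full row rank and there is a non-minimum phase zero, the least worst-case peak error over all continuous inputs that give monotonic decay at rate $R$ has exact order $R^\nu$. The integer $\nu$ is computed by a subspace recursion. For arbitrary feedthrough and $p$ outputs, a feedback gain $O(R^p)$ always suffices. This is sharp: for every $p\ge3$ there is a system that needs peak and gain of order $R^p$, although $R^2$ suffices if overshoot is allowed. Finally, when singular feedthrough is allowed, the minimum gain and best conditioning problems proposed by those authors are NP-hard to approximate within $2^{p^{1-\sigma}}$, for every $\sigma\in(0,1)$.

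## I. Introduction

A good step response is fast and has neither overshoot nor undershoot. For scalar systems these requirements conflict in well-studied ways, see [5] and, for monotonic responses, [6]. Multivariable systems offer more freedom. Building on [2], the paper [1] gave necessary and sufficient conditions for a state feedback to make every output monotonic from every initial state. The conditions allow non-minimum phase zeros and do not involve the convergence rate. Its authors concluded that speed and monotonicity need not compete. They proposed to use the remaining freedom to minimise the gain, or the condition number of the closed-loop eigenvectors.

Later work gave a design by linear matrix inequalities [3] and allowed several modes per output [4]. These results concern existence and synthesis, and leave open how large the transient must be. The question matters because a monotonic response may start with a jump. In the running example of [1], started at rest with reference $(2,2,2)$, the feedback given there produces $y(0)=(-22/15,\,-14/5,\,2/15)$.

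Two kinds of lower bound are classical. A real right half-plane zero forces undershoot or interaction that grows linearly with speed [5], [7]. Fast unconstrained control has a peak that grows as a power of the speed, with exponent given by the controllability index [8], [9]. The latter results are the closest to ours, but they do not constrain the shape of the response.

We show that the shape constraint changes the exponent.

- For feedthrough of full row rank, Theorem 1 gives the exact exponent $\nu$ of the least peak. Its lower bound covers nonlinear and time-varying controllers. Up to logarithms, it persists if only overshoot is forbidden.
- For any feedthrough, Theorem 2 shows that gain $O(R^p)$ suffices whenever the problem of [1] is solvable. Corollary 1 shows that monotonicity can raise the exponent from $2$ all the way to $p$.
- For general feedthrough, Theorem 3 shows that the exponent, and both optimisation problems proposed in [1], are NP-hard even to approximate coarsely.

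**Notation.** Norms are Euclidean or spectral, $\mathbf e_j$ is a canonical basis vector, and $\mathbf 1$ is the vector of ones. The symbols $O$, $\lesssim$ and $\asymp$ refer to $R\to\infty$ for a fixed system, unless stated otherwise. For a signal $f$ we write $\hat f=\int_0^\infty e^{-t}f(t)\,dt$.

## II. Problem Formulation

### A. The tracking problem

Consider $\dot x=Ax+Bu$, $y=Cx+Du$, with $n$ states, $m$ inputs and $p$ outputs. The standing assumption of [1] is in force throughout.

**Assumption 1.** The system is stabilisable and right invertible, and has no invariant zero at the origin.

Given a reference $r$, choose an equilibrium $(x_{ss},u_{ss})$ with output $r$. Then $\xi=x-x_{ss}$, $\omega=u-u_{ss}$ and $\epsilon=y-r$ satisfy
$$\dot\xi=A\xi+B\omega,\qquad \epsilon=C\xi+D\omega .$$

For $R\ge0$, let $\mathfrak F_R$ be the set of matrices $F$ such that $A+BF$ is Hurwitz and $\omega=F\xi$ gives
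$$\epsilon_j(t)=e^{\lambda_jt}\epsilon_j(0),\qquad j=1,\dots,p,$$
from every initial state, for some negative numbers $\lambda_j\le -R$. By [1, Lemma 1], these are the globally monotonic feedbacks of rate at least $R$.

Call the system *solvable* if $\mathfrak F_0\neq\emptyset$. When the minimum-phase zeros are simple, [1] shows that this is equivalent to
$$\dim\Big(\mathcal V_g^\star+\sum_{j\in S}\mathcal R_j^\star\Big)\ge n-p+|S|\quad\text{for all }S\subseteq\{1,\dots,p\}.\tag{1}$$
Here $\mathcal V_g^\star$ is the largest stabilisability output-nulling subspace, and $\mathcal R_j^\star$ is the largest output-nulling reachability subspace after output $j$ is deleted.

### B. The cost of a convergence rate

A *response* from $\xi_0$ is the error produced by any continuous input with $\xi(0)=\xi_0$ and $\xi(t)\to0$. Its *amplitude* is
$$\|\epsilon\|_R=\sup_{t\ge0}e^{Rt}\|\epsilon(t)\|.$$
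This is the constant in front of the exponential, which [1, Problem 1] leaves free.

A response is *non-overshooting* if no component changes sign. It is *$R$-monotonic* if every $e^{Rt}|\epsilon_j(t)|$ is non-increasing. In that case it is non-overshooting, and its amplitude is its peak $\|\epsilon(0)\|$. Feedbacks in $\mathfrak F_R$ give $R$-monotonic responses.

Define $\beta_{\rm free}(R)$, $\beta_{\rm no}(R)$ and $\beta_{\rm mon}(R)$ as $\sup_{\|\xi_0\|=1}\inf\|\epsilon\|_R$. The infimum is over all responses, the non-overshooting ones and the $R$-monotonic ones, respectively. Also let
$$\beta_{\rm lin}(R)=\inf_{F\in\mathfrak F_R}\|C+DF\|,\qquad \gamma(R)=\inf_{F\in\mathfrak F_R}\|F\|.$$
Then
$$\beta_{\rm free}\le\beta_{\rm no}\le\beta_{\rm mon}\le\beta_{\rm lin}\le\|C\|+\|D\|\gamma .\tag{2}$$

**Problem 1.** Find the order of growth of $\beta_{\rm mon}(R)$.

**Problem 2.** Find the worst order of growth of $\gamma(R)$ among solvable systems with $p$ outputs.

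**Problem 3.** Decide whether a globally monotonic feedback of nearly least gain, or nearly best conditioning, can be computed efficiently.

## III. The price of monotonicity: the intuitive idea

The following system will serve as a running example.

**Example 1.** For $p\ge3$ and arbitrary $z_i>0$, let $y=u\in\mathbb R^p$ and
$$\begin{aligned}\dot x_1&=z_1x_1+u_1-u_2,\\ \dot x_i&=z_ix_i+x_{i-1}+u_{i+1}\qquad(1<i<p),\\ \dot x_p&=z_px_p+x_{p-1}.\end{aligned}$$
The invariant zeros are the $z_i$. The subspace $\mathcal R_j^\star$ is the reachable subspace from input $j$. It contains $\mathbf e_j$, so (1) holds. A preliminary stabilising feedback turns this system into a stable minimal one without changing any of the $\beta$'s. □

Take $p=3$, $z_i=1$ and $\xi_0=\mathbf e_3$. Boundedness of the state requires
$$\hat\epsilon_1=\hat\epsilon_2,\qquad \hat\epsilon_3=\int_0^\infty te^{-t}(\epsilon_1-\epsilon_2)\,dt,\qquad 1=\int_0^\infty e^{-t}\Big(t\epsilon_3-\frac{t^2}{2}(\epsilon_1-\epsilon_2)\Big)dt .$$

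Without a shape constraint we can take $\epsilon_1=\epsilon_2=0$, and let $\epsilon_3$ consist of two opposite pulses of width about $1/R$ and height about $R^2$.

An $R$-monotonic $\epsilon_3$ cannot have a first moment without having an area at least $R$ times as large. The other two outputs must cancel this area, which costs another factor $R$. For larger $p$ the effect propagates along the chain. To treat a general system, we must record which areas can be cancelled at which order.

## IV. Mathematical background

We first remove the part of the state that can be hidden from the error. Let $k=n-\dim\mathcal V_g^\star$.

**Lemma 1.** There is a linear map $\Pi:\xi\mapsto\chi=(\eta,\zeta)$ onto $\mathbb R^k$, with kernel $\mathcal V_g^\star$, such that all trajectories satisfy
$$\dot\eta=Z\eta+G\epsilon,\qquad N\dot\zeta=\zeta-H\epsilon .\tag{3}$$
Here $N$ is nilpotent, $Z$ is invertible with spectrum in the closed right half-plane, and $(Z,G)$ is controllable. If $\operatorname{rank}D=p$, then $\zeta$ is absent.

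Conversely, if a smooth solution of (3) has $\chi,\dot\chi,\epsilon\to0$, then $\epsilon$ is a response from every $\xi_0$ with $\Pi\xi_0=\chi(0)$.

*Proof:* Choose $F_g$ so that $\mathcal V_g^\star$ is invariant and stable under $A+BF_g$ and lies in $\ker(C+DF_g)$. Let $(\bar A,\bar B,\bar C,D)$ be the induced system on the quotient by $\mathcal V_g^\star$. Let $\binom{B_1}{D_1}$ be a basis matrix of the image of $\binom{\bar B}{D}$, and put
$$\bar P(\lambda)=\begin{bmatrix}\bar A-\lambda I&B_1\\ \bar C&D_1\end{bmatrix}.$$

By Assumption 1, $\bar P(0)$ is onto. For $\operatorname{Re}\lambda<0$ the matrix $\bar P(\lambda)$ is injective. Otherwise the real and imaginary parts of the state component of a null vector would enlarge $\mathcal V_g^\star$. Hence $\bar P$ is square, and invertible at all these points.

Choose a $k\times(k+p)$ matrix $[E\;\;{-G_0}]$ whose kernel is the image of $\binom{B_1}{D_1}$. A pair $(\chi,\epsilon)$ is generated by an input of the quotient system if and only if
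$$E\dot\chi=(E\bar A-G_0\bar C)\chi+G_0\epsilon .$$
One such input is $\binom{\bar B}{D}^{\dagger}\binom{\dot\chi-\bar A\chi}{\epsilon-\bar C\chi}$. The pencil of this equation is singular exactly where $\bar P$ is, and its Weierstrass form is (3). If $\operatorname{rank}D=p$, then $D_1$ is invertible and we may take $E=I$.

Stabilisability implies controllability of $(Z,G)$, since $Z$ has no stable eigenvalue. For the converse statement, the component of $\xi$ in $\mathcal V_g^\star$ obeys a stable equation driven by signals that tend to zero. ∎

The eigenvalues of $Z$ are the non-minimum phase zeros. No nonzero solution of $\dot\eta=Z\eta$ tends to zero, so every exponentially decaying response satisfies
$$\eta(0)=-\int_0^\infty e^{-Zt}G\epsilon(t)\,dt.\tag{4}$$

Let $g_j$ and $h_j$ be the columns of $G$ and $H$. For $\lambda<0$, the unique decaying solution of (3) with error $e^{\lambda t}\mathbf e_j$ is $e^{\lambda t}v_j(\lambda)$, where
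$$v_j(\lambda)=\big((\lambda I-Z)^{-1}g_j,\ (I-\lambda N)^{-1}h_j\big).$$
The next lemma is the design of [1] in these coordinates.

**Lemma 2.** If the system is solvable, then $v_1(\lambda_1),\dots,v_p(\lambda_p)$ span $\mathbb R^k$ for some negative $\lambda_j$. In particular $k\le p$.

Conversely, let $|J|=k$, let $\lambda_j\le-R<0$, and suppose $V=[v_j(\lambda_j)]_{j\in J}$ is invertible. With $\Lambda=\operatorname{diag}(\lambda_j)_{j\in J}$, there is $F\in\mathfrak F_R$ such that
$$\|F\|\lesssim1+\|V^{-1}\|+\|V\Lambda V^{-1}\|.$$

*Proof:* A feedback in $\mathfrak F_0$ gives $\Pi\xi_0=\sum_j\epsilon_j(0)v_j(\lambda_j)$ for every $\xi_0$. For the converse, put $I_J=[\mathbf e_j]_{j\in J}$ and
$$F=F_g+\binom{\bar B}{D}^{\dagger}\binom{V\Lambda V^{-1}-\bar A}{I_JV^{-1}-\bar C}\Pi .$$
Then $\Pi(A+BF)=V\Lambda V^{-1}\Pi$ and $C+DF=I_JV^{-1}\Pi$, while $F=F_g$ on $\mathcal V_g^\star$. ∎

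Finally, if $R>0$ and $e^{Rt}|f(t)|$ is non-increasing, then
$$\int_0^\infty\frac{t^i}{i!}|f(t)|\,dt\le R^{-i}\int_0^\infty|f(t)|\,dt .\tag{5}$$
This is Chebyshev's integral inequality for the probability measure $Re^{-Rt}dt$.

## V. Solution to Problem 1

In this section $\operatorname{rank}D=p$, so that $k$ is the number of non-minimum phase zeros. We assume $k\ge1$.

### A. The exponent

Start from $\mathcal W_0=\{0\}$. For $l\ge1$, define
$$\begin{aligned}S_l&=\{j:\ g_j\in\mathcal W_{l-1}+\operatorname{span}\{g_i:i\ne j\}\},\\ \mathcal Y_l&=\mathcal W_{l-1}+\operatorname{span}\{g_j:j\in S_l\},\\ \mathcal W_l&=\mathcal Y_l+Z\mathcal Y_l .\end{aligned}$$
The subspaces $\mathcal W_l$ increase, and become stationary within $k$ steps. Put $\mathcal U_0=\{0\}$, $\mathcal U_l=\mathcal W_{l-1}+\operatorname{im}G$, and
$$\nu=\min\{l:\mathcal U_l=\mathbb R^k\}.$$
Let $\tau_j=\min\{l:j\in S_l\}$. The minimum of an empty set is $\infty$. By induction,
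$$\mathcal W_{l-1}=\operatorname{span}\{Z^ig_j:\ \tau_j<l,\ 0\le i\le l-\tau_j\}.\tag{6}$$
Thus $\nu$ is at least the controllability index $\kappa$ of $(Z,G)$.

**Lemma 3.** Let $l\ge1$ and $w\notin\mathcal U_l$. There are $c,\delta>0$ with the following property. If $0<T\le\delta$, and real numbers $m_{j,i}$ satisfy
$$|m_{j,i}|\le T^i|m_{j,0}|,\qquad \Big\|w-\sum_{j=1}^p\sum_{i\ge0}m_{j,i}Z^ig_j\Big\|\le\delta,$$
then $M:=\max_j|m_{j,0}|\ge cT^{-l}$.

*Proof:* Let $w'$ be the double sum. Take $\delta$ no larger than $1$, $1/(2\|Z\|)$ and $\frac12\operatorname{dist}(w,\mathcal U_l)$. Implied constants below depend only on $Z,G,w,l$. We prove for $s=1,\dots,l$ that
$$|m_{j,0}|\lesssim1+MT^{\min(\tau_j,s)-1}\quad\text{for all }j,\tag{7}$$
$$\operatorname{dist}\Big(w'-\sum_jm_{j,0}g_j,\ \mathcal W_{s-1}\Big)\lesssim T+MT^s.\tag{8}$$

For $s=1$, (7) is trivial. Suppose (7) holds for $s$. By (6), a term with $i\ge1$ lies in $\mathcal W_{s-1}$ unless $i\ge s+1-\min(\tau_j,s)$. The remaining terms for output $j$ sum to
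$$O\big(T^{s+1-\min(\tau_j,s)}|m_{j,0}|\big)=O(T+MT^s).$$
This proves (8).

If $\tau_j>s$, some linear functional equals $1$ on $g_j$ and vanishes on $\mathcal W_{s-1}$ and on the other columns of $G$. Applying it to (8) gives $|m_{j,0}|\lesssim1+MT^s$. If $\tau_j\le s$, the bound (7) is the same for $s$ and $s+1$. This completes the induction.

For $s=l$, (8) gives $\frac12\operatorname{dist}(w,\mathcal U_l)\lesssim T+MT^l$. Decreasing $\delta$ absorbs the term $T$. ∎

### B. The least peak

**Theorem 1.** Let Assumption 1 hold, and let $\operatorname{rank}D=p$, $k\ge1$ and $\nu<\infty$. Then
$$\beta_{\rm mon}(R)\asymp R^\nu,\qquad \beta_{\rm no}(R)\gtrsim\frac{R^\nu}{(\log R)^{\nu-1}},\qquad \beta_{\rm free}(R)\asymp R^\kappa .$$
The first two lower bounds hold for each fixed $\xi_0$ with $\Pi\xi_0\notin\mathcal U_{\nu-1}$. In particular, they hold for the step response from $x(0)=0$, for every $r$ outside a proper subspace.

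The third estimate is a version of [9], included for comparison. Corollary 1 will show that $\nu\le k$ for solvable systems.

*Proof:* **Lower bounds.** Let $w=\Pi\xi_0\notin\mathcal U_l$ with $l\ge1$. For an $R$-monotonic response, put
$$m_{j,i}=-\int_0^\infty\frac{(-t)^i}{i!}\epsilon_j(t)\,dt .$$
By (4) and (5), Lemma 3 applies with $T=1/R$ when $R$ is large. Since $M\le\|\epsilon\|_R/R$, we obtain
$$\|\epsilon\|_R\gtrsim R^{l+1}.\tag{9}$$

For a non-overshooting response we may assume $\|\epsilon\|_R\le R^{l+1}$. Define the moments by integrating only over $[0,T]$, where $T=(l+1)(\log R)/R$. Constancy of sign gives $|m_{j,i}|\le T^i|m_{j,0}|$. The omitted part of (4) has norm at most
$$\|G\|R^{l+1}\frac{e^{(\|Z\|-R)T}}{R-\|Z\|}=O(1/R).$$
Lemma 3 therefore gives $\|\epsilon\|_R\gtrsim R^{l+1}/(\log R)^l$.

For $l=0$, both bounds follow directly from (4). Now take $l=\nu-1$.

For a step from rest, (3) at equilibrium gives $\eta(0)=Z^{-1}Gr$. Suppose this lies in $\mathcal U_{\nu-1}$ for every $r$. Then $\nu>1$, since $G\neq0$. By (6), $\mathcal U_{\nu-1}$ is spanned by unbroken chains $g_j,Zg_j,\dots,Z^{i_j}g_j$. It is therefore invariant under $Z^{-1}$, and so under $Z$. As it contains $\operatorname{im}G$ and is proper, this contradicts controllability.

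**Upper bound.** Let
$$\phi(s)=\prod_{i=1}^k\Big(i+1+\frac sR\Big),\qquad \pi(s)=\frac{\phi(s)}{2+s/R}.$$
For a polynomial $q=\sum_i q^{(i)}s^i$, put $|q|=\sum_i|q^{(i)}|R^i$. If $\deg q<k$, let $\mathcal E[q]$ be the signal with Laplace transform $q/\phi$. Partial fractions in $s/R$ give
$$\mathcal E[q](t)=R\sum_{i=1}^k\alpha_ie^{-(i+1)Rt},\qquad|\alpha_i|\lesssim|q|,\qquad \mathcal E[\pi](t)=Re^{-2Rt}.$$
Hence $\|\mathcal E[q]\|_R\lesssim R|q|$. Differentiating $e^{Rt}\mathcal E[q+a\pi]$ with respect to $e^{-Rt}\in(0,1]$ shows that, for a constant $c_0$ depending only on $k$,
$$|a|\ge c_0|q|\quad\Longrightarrow\quad\mathcal E[q+a\pi]\text{ is $R$-monotonic.}\tag{10}$$

Let $\|\xi_0\|=1$. By Lemma 1 and (4), the signals $\mathcal E[q_j]$ form a response from $\xi_0$ provided that
$$\sum_jq_j(Z)g_j=-\phi(Z)\eta(0).\tag{11}$$
The right-hand side is bounded.

First seek a solution with $\deg q_j\le\min(\nu-\tau_j,k-1)$ for $\tau_j<\nu$, and with $q_j$ a scalar multiple of $\pi$ for $\tau_j\ge\nu$. Since $\pi(Z)\to\pi(0)I$, the linear map from the unknown coefficients to the left side of (11) converges. By (6), its limit has image $\mathcal U_\nu=\mathbb R^k$. For large $R$ there is thus a solution with bounded coefficients. Its components with $\tau_j\ge\nu$ are $R$-monotonic with amplitude $O(R)$. The others satisfy
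$$|q_j|\lesssim R^{\nu-\tau_j}.\tag{12}$$

We repair the latter components in the order $l=\nu-1,\dots,1$. A generic vector $c$ with $Gc\in\mathcal W_{l-1}$ has support exactly $S_l$. Expanding $Gc$ by (6) gives polynomials $b_j$, independent of $R$, such that $\sum_jb_j(Z)g_j=0$ and:

- $b_j=0$ if $\tau_j>l$;
- $b_j$ is a nonzero constant if $\tau_j=l$;
- $\deg b_j\le l-\tau_j$ if $\tau_j<l$.

Let $\tilde b_j$ be the remainder of $\pi b_j$ modulo the characteristic polynomial of $Z$. Then $\sum_j\tilde b_j(Z)g_j=0$, and $\tilde b_j=b_j\pi$ when $\tau_j=l$. Also $|\tilde b_j|\lesssim R^{l-\tau_j}$ for $\tau_j\le l$. Indeed, $|\pi|$ is constant, and reduction replaces each monomial by a fixed polynomial of no higher degree.

Add $aR^{\nu-l}\tilde b_j$ to each $q_j$, where $a$ is a sufficiently large constant. This preserves (11) and (12), and leaves the components with $\tau_j>l$ unchanged. By (10), it makes those with $\tau_j=l$ $R$-monotonic. After the last step the whole response is $R$-monotonic, with amplitude $O(R^\nu)$.

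**The unconstrained case.** Equation (11) has a solution with bounded coefficients and degrees below $\kappa$. Its amplitude is $O(R^\kappa)$. Conversely, choose a row $\psi\ne0$ with $\psi Z^iG=0$ for $i<\kappa-1$. Then (4) gives $|\psi\eta(0)|\lesssim R^{-\kappa}\|\epsilon\|_R$. ∎

**Example 2.** In Example 1 we have $(Z,G)=(A,B)$. The columns of $G$ are $\mathbf e_1,-\mathbf e_1,\mathbf e_2,\dots,\mathbf e_{p-1}$, so $\kappa=2$. For $1\le l<p$, the recursion gives
$$S_l=\{1,\dots,l+1\},\qquad\mathcal W_l=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{l+1}\}.$$
Hence $\nu=p$. □

**Remark 1.** If $\operatorname{rank}G=k$, then $\nu=\kappa=1$, and equal eigenvalues in Lemma 2 give gain $O(R)$. For distinct zeros this means that their output directions are independent, which is the generic case when $k\le p$. A gap between $\nu$ and $\kappa$ requires dependent directions.

## VI. Solution to Problem 2

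We now allow any $D$. As in [1], we use Radó's theorem [10]: subspaces $\mathcal P_1,\dots,\mathcal P_k$ have linearly independent representatives if and only if $\dim\sum_{j\in S}\mathcal P_j\ge|S|$ for every $S$.

Rescaling by optimal integer weights is a standard device for degrees of determinants, see [11]. The point specific to our problem is that the resulting levels have no gaps.

**Theorem 2.** Let Assumption 1 hold and let the system be solvable. Then $\gamma(R)=O(R^k)$, where $k=n-\dim\mathcal V_g^\star\le p$. More precisely, there is a set $J$ of $k$ outputs such that Lemma 2 achieves this bound with $\lambda_j=-c_jR$, for almost every fixed $c\in(1,\infty)^J$.

*Proof:* If $k=0$, take $F=F_g$. Otherwise, by Lemma 2, we can number the outputs so that $\det[v_j(\lambda_j)]_{j\le k}$ is not identically zero. Only $j\le k$ is used below. For large $|\lambda|$,
$$v_j(\lambda)=\sum_{i\in\mathbb Z}\lambda^{-i}a_{j,i},\qquad a_{j,i}=\begin{cases}(Z^{i-1}g_j,\,0),&i\ge1,\\(0,\,N^{-i}h_j),&i\le0.\end{cases}$$
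Some coefficient of the determinant is nonzero, so some family $a_{1,i_1},\dots,a_{k,i_k}$ is a basis.

**Choice of weights.** For $d\in\mathbb Z^k$, let
$$\mathcal F_l=\operatorname{span}\{a_{j,i}:i+d_j\le l\}.$$
These subspaces increase from $\{0\}$ to $\mathbb R^k$. Choose a basis with integer *levels* $\ell_1\le\dots\le\ell_k$, such that the vectors of level at most $l$ span $\mathcal F_l$. Put
$$\Phi(d)=\sum_s\ell_s-\sum_jd_j .$$
Since the basis vector $a_{j,i_j}$ lies in $\mathcal F_{i_j+d_j}$, we have $\Phi\le\sum_j i_j$. Also, $\Phi$ is unchanged by adding a constant to all $d_j$. Among the nonnegative maximisers of $\Phi$, fix one with least sum. Then $\min_jd_j=0$.

Let $\mathcal G=\bigoplus_l\mathcal F_l/\mathcal F_{l-1}$. Let $[a_{j,i}]$ be the class of $a_{j,i}$ in the summand of level $i+d_j$, and let $\mathcal P_j$ be the span of these classes over $i$.

Lower $d_j$ by one for each $j$ in a set $S$. This adds to each $\mathcal F_{l-1}$ the vectors $a_{j,l-d_j}$ with $j\in S$. The sum of the levels falls by the total increase in dimension, so $\Phi$ changes by
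$$|S|-\dim\sum_{j\in S}\mathcal P_j.\tag{13}$$
This is never positive. By Radó's theorem, $\mathcal G$ has a basis with one vector from each $\mathcal P_j$.

**Absence of gaps.** Suppose that $\mathcal F_l=\mathcal F_{l-1}$ is neither $\{0\}$ nor $\mathbb R^k$. The matrices $\operatorname{diag}(Z,0)$ and $\operatorname{diag}(0,N)$ induce maps of $\mathcal G$ that raise and lower the level by one, respectively. The first sends $[a_{j,i}]$ to $[a_{j,i+1}]$ for $i\ge1$. The second sends it to $[a_{j,i-1}]$ for $i\le0$.

Now $[a_{j,l-d_j}]=0$ for every $j$. It follows that $\mathcal P_j$ lies in the levels below $l$ if $d_j<l$, and in the levels above $l$ if $d_j\ge l$.

Let $S=\{j:d_j\ge l\}$. The basis given by Radó's theorem shows that $S$ and its complement are nonempty, and that (13) vanishes for $S$. Since the complement is nonempty, $l\ge1$. Lowering $d$ on $S$ therefore gives a nonnegative maximiser with smaller sum, a contradiction.

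Thus $\ell_k-\ell_1\le k-1$. An index with $d_j=0$ has $(g_j,h_j)\neq0$, so $\ell_1\le1$. Hence also $\ell_k\le k$.

**Rescaling.** In the chosen basis, coordinate $s$ of $a_{j,i}$ vanishes unless $\ell_s\le i+d_j$. With $\lambda_j=-c_jR$, it follows that
$$\operatorname{diag}(R^{\ell_s})\,V\operatorname{diag}(R^{-d_j})\longrightarrow V_0(c),$$
where column $j$ of $V_0(c)$ is $\sum_i(-c_j)^{-i}[a_{j,i}]$. The coefficients of the Laurent polynomial $\det V_0(c)$ are, up to sign, the determinants formed from one class for each $j$. By multilinearity and the basis found above, they are not all zero.

For almost all $c$, row $j$ of $V^{-1}$ is therefore $O(R^{\ell_k-d_j})$, and column $j$ of $V\Lambda$ is $O(R^{1+d_j-\ell_1})$. Consequently
$$\|V^{-1}\|=O(R^{\ell_k}),\qquad\|V\Lambda V^{-1}\|=O(R^{\ell_k-\ell_1+1}).$$
Both exponents are at most $k$, and Lemma 2 applies. ∎

**Corollary 1.** A solvable system satisfying Assumption 1, with $\operatorname{rank}D=p$ and $k\ge1$, has $\nu\le k$. For the system in Example 1,
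$$\beta_{\rm mon}(R)\asymp\beta_{\rm lin}(R)\asymp\gamma(R)\asymp R^p,\qquad\beta_{\rm free}(R)\asymp R^2 .$$
Without monotonicity, a gain $O(R^2)$ places all its closed-loop eigenvalues to the left of $-R$.

*Proof:* If $\nu>k$, then (9) with $l=k$ contradicts Theorem 2. The orders follow from (2), Theorems 1 and 2, and Example 2. For the last claim, set $u_2=0$ and cancel the couplings with the other inputs. This leaves $p-2$ first-order systems and one second-order chain. ∎

Linear feedback does not always attain $\nu$, and its best exponent need not be an integer.

**Example 3.** Consider the directed graph on eleven vertices formed by the paths
$$1\to2\to3\to4,\qquad1\to5\to6\to7\to4,\qquad2\to8\to9,\qquad10\to11\to3 .$$
Let $M_{ij}=1$ if $j\to i$, and $M_{ij}=0$ otherwise. Take
$$\dot\eta=\eta+u-u',\qquad\dot\eta'=\eta'+\eta+Mu,\qquad y=(u,u').$$
We claim that $\beta_{\rm lin}(R)=\gamma(R)\asymp R^{11/2}$.

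Let $u_i$ and $u_i'$ be exponentials with exponents $\lambda_i,\lambda_i'\le-R$. Put $X=\operatorname{diag}(1/(1-\lambda_i))$, and define $X'$ likewise. Equation (4) becomes
$$\hat u-\hat u'=-\eta(0),\qquad(X-X'-M)\hat u=\eta'(0)+X'\eta(0).$$
The graph is acyclic, so these exponents give a feedback exactly when all $w_i=1/(X_{ii}-X'_{ii})$ are finite. Necessarily $|w_i|>R$.

Let $Y=(X-X'-M)^{-1}$. Since $u(0)=X^{-1}\hat u$, we have $\|F\|\ge R\|Y\|$. Each entry of $Y$ is a sum, over paths, of the product of the $w_i$ along the path. Three of the entries are
$$w_1w_4(w_2w_3+w_5w_6w_7),\qquad w_1w_2w_8w_9,\qquad w_{10}w_{11}w_3w_4 .$$
If $|w_2w_3|\le R^3/2$, the first has modulus at least $R^5/2$. Otherwise one of the others has modulus at least $R^{9/2}/\sqrt2$. This proves the lower bound.

Conversely, let $W=4(1+R)$ and $X'=(2/W)I$. Choose $w_2=-w_3=W^{3/2}$ and all other $w_i=W$. The first entry vanishes, and all others have modulus at most $W^{9/2}$. Since $X^{-1}$ and $X'^{-1}$ are $O(R)$, the gain is $O(R^{11/2})$. □

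## VII. The complexity of Problem 3

Theorem 2 gives gain $O(R^p)$ from almost any choice of eigenvalue ratios. We now show that, unless P = NP, no efficient method guarantees an exponent below $p^{1-\sigma}$, even on systems where the exponent $3$ is possible.

The encoding of a maximum cut by a bilinear form on a box follows [12]. Hardness of stabilisation with bounds on the feedback entries was proved in [13]. Here no bounds are imposed: the box comes from monotonicity.

Let $\operatorname{cond}F$ be the infimum of $\|X\|\|X^{-1}\|$ over the matrices $X$ that diagonalise $A+BF$.

**Theorem 3.** There is an absolute constant $c$ such that the following holds for every $\sigma\in(0,1)$. Among solvable integer systems with $n=m=p$ that satisfy Assumption 1, with $D$ allowed to be singular, it is NP-hard to distinguish between these cases:

**(a)** $\beta_{\rm lin}(R)\le p^cR^2$ and $\gamma(R)\le p^cR^3$ for all $R\ge1$, and some $F\in\mathfrak F_1$ has $\operatorname{cond}F\le p^c$.

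**(b)** $\beta_{\rm mon}(R)$ and $\gamma(R)$ are at least $(2+2R)^{p^{1-\sigma}}$ for all $R\ge0$, and every $F\in\mathfrak F_0$ has $\operatorname{cond}F\ge2^{p^{1-\sigma}}$.

*Proof:* Take a simple graph with $q$ vertices, Laplacian $Q$ and maximum cut $K^\ast$. Deciding whether $K^\ast\ge K$, for a given integer $1\le K\le q^2$, is NP-complete [14]. Since $Q$ is positive semidefinite,
$$\max_{\delta,\delta'\in[-1,1]^q}|\delta'^\top Q\delta|=\max_{\delta\in\{\pm1\}^q}\delta^\top Q\delta=4K^\ast.\tag{14}$$
Put $\mu=4K-2$ and $L=(8q+4)^{\lceil1/\sigma\rceil}$.

**The system.** There are $L$ stages. We omit the stage index $l$ where possible. Each stage has:

- states $\zeta,\zeta',\eta,\eta'\in\mathbb R^q$ and $\theta,\theta'\in\mathbb R$;
- inputs $f,f'\in\mathbb R$ and $a',b',w,w'\in\mathbb R^q$;
- outputs $f,f',a',b'$, together with $a=a'+\zeta$ and $b=b'+\zeta'$.

With $o_0=0$ and $o_l=\mu f_l-\mathbf 1^\top(b_l-b_l')$, the dynamics of stage $l$ are
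$$\begin{aligned}\dot\zeta&=w,&\dot\eta&=\eta+a+a'-\mathbf 1f,&\dot\theta&=\theta+f-f',\\ \dot\zeta'&=w',&\dot\eta'&=\eta'+b+b'-Q(a-a'),&\dot\theta'&=\theta'+\theta+o_{l-1}.\end{aligned}$$
Thus $n=m=p=L(4q+2)$, which is polynomial in $q$, and $p^{1-\sigma}\le L/2\le L-1$.

Zero outputs force $\zeta$, $\zeta'$ and all inputs to vanish. The remaining dynamics have only the eigenvalue $1$. So the square Rosenbrock matrix is invertible at every $\lambda\ne1$.

Every bounded response satisfies
$$\begin{aligned}a(0)-a'(0)&=\zeta(0),&b(0)-b'(0)&=\zeta'(0),\\ \hat a+\hat a'&=\mathbf 1\hat f-\eta(0),&\hat b+\hat b'&=Q(\hat a-\hat a')-\eta'(0),\\ \hat f-\hat f'&=-\theta(0),&\int_0^\infty te^{-t}(f-f')\,dt&=\hat o_{l-1}+\theta'(0).\end{aligned}\tag{15}$$

**A family of feedbacks.** Let $R\ge1$, $T=1/(1+R)$ and $\delta\in(-1,1)^q$. Give each output one exponent $\lambda$, specified through $1/(1-\lambda)$:

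| Output | $f$ | $f'$ | $a_i,\ b_i$ | $a_i',\ b_i'$ |
|---|---|---|---|---|
| $1/(1-\lambda)$ | $T$ | $T/2$ | $T(1+\delta_i)/2$ | $T(1-\delta_i)/2$ |

All exponents are at most $-R$. The first line of (15) becomes
$$\hat a_i-\hat a_i'=\delta_i(\hat a_i+\hat a_i')+\tfrac T2(1-\delta_i^2)\zeta_i(0),$$
and similarly for $b$. The integral in (15) equals $T\hat f-\frac T2\hat f'$.

Hence (15) determines, stage by stage, first $(\hat f,\hat f')$, then $(\hat a,\hat a')$, then $(\hat b,\hat b')$. The matrix $V$ mapping $\epsilon(0)$ to $\xi(0)$ is therefore invertible. We obtain $F\in\mathfrak F_R$ with $A+BF=V\Lambda V^{-1}$ and $C+DF=V^{-1}$. In particular, every system constructed is solvable and satisfies Assumption 1.

For $\|\xi(0)\|=1$, the same equations give
$$\hat f_l=2(1+R)\hat o_{l-1}+O(R),\qquad\hat o_l=(\mu-\delta^\top Q\delta)\hat f_l+O(1).\tag{16}$$
The remainders involve only the initial state of stage $l$. Here and below, implied constants are bounded by a fixed polynomial in $p$, for all $R\ge1$.

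**The case $K^\ast\ge K$.** Multiply an optimal sign vector by $\sqrt{\mu/(4K^\ast)}$. This gives $\delta^\top Q\delta=\mu$ and $1-|\delta_i|\ge1/(4K)$. So all exponents are $O(R)$.

By (16), $\hat o_l=O(1)$ at every stage, and $\hat\epsilon=O(R)$. Hence $\|V^{-1}\|=O(R^2)$. Every input is an output or the derivative of a difference of outputs, so $\|F\|=O(R^3)$. Finally, (15) gives $\|V\|=O(1)$. This proves (a).

**The case $K^\ast<K$.** Let $R\ge0$. Start with $\theta_1'(0)=1$ and all other states zero, and take any $R$-monotonic response.

Since $a_i(0)=a_i'(0)$, we have $\hat a_i\hat a_i'\ge0$. Thus $\hat a_i-\hat a_i'=\delta_i\hat f$ for some $|\delta_i|\le1$. In the same way, $\hat b_i-\hat b_i'=\delta_i'(Q\delta)_i\hat f$ for some $|\delta'_i|\le1$. By (14),
$$|\hat o_l|\ge(\mu-4K^\ast)|\hat f_l|\ge2|\hat f_l| .$$

Also $\hat f=\hat f'$. By (5), both $\int te^{-t}f$ and $\int te^{-t}f'$ lie between $0$ and $\hat f/(1+R)$. The last equation of (15) gives $|\hat f_1|\ge1+R$, and $|\hat f_l|\ge(1+R)|\hat o_{l-1}|$ for $l>1$. Therefore
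$$|\hat f_l|\ge2^{l-1}(1+R)^l,\qquad|f_L(0)|\ge2^{L-1}(1+R)^{L+1}.$$
As $f_L$ is both an input and an output, this bounds $\beta_{\rm mon}$ and $\gamma$ as required.

Finally, $|\hat\theta_L|=|\hat o_{L-1}|\ge2^{L-1}$. Every $F\in\mathfrak F_0$ thus satisfies
$$\operatorname{cond}F\ge\sup_{t\ge0}\|e^{(A+BF)t}\|\ge2^{L-1}.$$
This proves (b). ∎

**Corollary 2.** For every $\sigma\in(0,1)$, the infima of $\|F\|$ and of $\operatorname{cond}F$ over the globally monotonic feedbacks are NP-hard to approximate within a factor $2^{p^{1-\sigma}}$, on the class of systems in Theorem 3. This holds with no prescribed rate or with rate $1$, and also for the Frobenius norms proposed in [1].

*Proof:* Apply Theorem 3 with $\sigma/2$. For large $p$, the gap absorbs $p^c$ and the polynomial factors between the norms. ∎

## Concluding remarks

For the systems characterised in [1], monotonicity does not restrict the attainable rate. It can, however, raise the cost of that rate from $R^2$ to $R^p$, and the order $R^p$ is never exceeded. Three questions are not settled here.

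- The upper bound in Theorem 1 uses an input chosen for each initial state. Example 3 shows that the feedbacks of [1] may fail to match it. We do not know whether a nonlinear static feedback always can.
- Theorem 3 uses singular feedthrough. The complexity of finding the best exponent of linear feedback when $\operatorname{rank}D=p$ is left open.
- The order of $\beta_{\rm no}$ has been determined only up to a power of $\log R$.
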